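\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\yvec}{\boldsymbol{y}}
\newcommand{\Xvec}{\boldsymbol{X}}
\newcommand{\Yvec}{\boldsymbol{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\indic}{\mathds{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Tail Exponents of I.I.D.\ Conditional Guesswork\\ via a Median Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the formula of Girish, Motter and Telatar for the two
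tail exponents of conditional guesswork. As in their work, the source and the
side-information are i.i.d.\ pairs on finite alphabets, and each conditional
distribution of a source letter has a unique maximizer. After a tilt that
preserves the guessing order, the threshold on the number of guesses is
asymptotically a median. One change of measure then estimates both tails. The
proof uses Jensen's inequality and the central limit theorem, and needs no type
counting, optimization or large-deviation theorem. It also gives the exponents
conditioned on side-information sequences whose types converge.
\end{abstract}

\section{Introduction}

In the guessing problem of Massey~\cite{massey}, candidates for an unknown $X$
are tested one at a time until the right one is found. A guesser who has seen a
correlated variable $Y=y$ does best by testing them in decreasing order of
$P_{X|Y}(\cdot|y)$. The position $G(x|y)$ of $x$ in this list is its conditional
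guesswork. For a pair of sequences $(\Xvec,\Yvec)$ with $n$ i.i.d.\ entries,
Arikan~\cite{arikan} found the growth rate of the positive moments of
$G(\Xvec|\Yvec)$. Our subject is the decay of the two tails
$\Pr\{G(\Xvec|\Yvec)\gtrless 2^{nh}\}$.

Without side-information, Christiansen and Duffy~\cite{cd} proved a
large-deviation principle for guesswork, and Beirami et al.~\cite{beirami}
expressed its i.i.d.\ rate function through tilted distributions, using tilted
typical sets. With side-information, Li~\cite{li} combined two-sided bounds on
positive and negative moments with the G\"artner--Ellis theorem, obtaining the
rate function as a Legendre transform. The upper tail is also the error
probability of source coding with side-information at both terminals, whose
exponent goes back to Gallager~\cite{gallager} (see~\cite[Section~I]{djg} for an
account). Girish, Motter and Telatar~\cite{gmt} recently gave explicit formulas
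for both tail exponents, for finite alphabets and conditional distributions with
unique maximizers. They count types to reach a nested optimization problem, show
that it can be relaxed, and solve the relaxed problem with Lagrange multipliers.

In this paper, we prove their main theorem~\cite[Theorem~2]{gmt} under the same
assumptions by a shorter route. We work throughout with the one tilted
distribution that appears in the answer. It has the same guessing order as the
source, and it gives probability tending to $1/2$ to each side of the threshold
$2^{nh}$. A single likelihood-ratio identity turns this into a lower bound on both
tails under the source, and also supplies the matching upper bound. There are no
moments of $G$ to estimate, no optimization problem or Legendre transform to
evaluate, and no need to perturb the threshold. The same proposition gives their
result for a fixed side-information sequence~\cite[Theorem~1]{gmt}.

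The ingredients are classical. Tilting followed by a limit theorem is Cram\'er's
method~\cite[Section~2.2]{dz}, and Csisz\'ar and Longo~\cite{cl} combined tilting
with normal approximation for source coding without side-information. The
invariance of the guessing order under tilting is central to~\cite{beirami}. The
comparison~\eqref{eqn:sandwich} between rank and probability is standard in data
compression; see Gavalakis and Kontoyiannis~\cite[Theorems~3.1 and~3.2]{gk}. Our
upper bounds are versions of the arguments of Arikan~\cite{arikan} and
Arimoto~\cite{arimoto}. What we contribute is their arrangement into one short
proof for both conditional tails. The central limit theorem is the only one of
these tools that we quote without proof.

\section{Preliminaries}

\subsection{Notation}

Alphabets are finite and $\log$ has base $2$. For a joint distribution $Q$ of a
pair $(X,Y)$, we write $Q(y)$ and $Q(x|y)$ for its marginal and conditional,
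$Q\{A\}$ for the probability of an event, and $\bbE_Q$ for expectation. Outcomes
of probability zero are left out of all sums. The conditional entropy is
$H_Q(X|Y)=-\bbE_Q\log Q(X|Y)$, and the divergence is $D(Q\|P)=\bbE_Q\log(Q/P)$.
Boldface letters denote sequences of length $n$. A statement containing
$\gtrless$ stands for two statements, one with $>$ throughout and one with $<$
throughout.

We use the central limit theorem in the following form~\cite[Theorem~27.3]{bill}.
Let $S_n$ be a sum of $n$ independent, centered random variables, whose laws may
depend on $n$ but which are bounded by a common constant. If
$\Var(S_n)/n\to\sigma^2>0$, then $S_n/\sqrt n$ converges in distribution to
$\mathcal N(0,\sigma^2)$. Theorem~\ref{thm:main} needs only the i.i.d.\ case.

\subsection{Tilted distributions}

Let $P$ be a joint distribution, let $\lambda>0$, and put
$N(y)=\sum_x P(x|y)^\lambda$. The \emph{$\lambda$-tilt} of $P$ is the joint
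distribution $Q$ given by
\begin{equation}\label{eqn:tilt}
  Q(x|y)=\frac{P(x|y)^\lambda}{N(y)},\qquad
  Q(y)=\frac{P(y)\,N(y)^{1/\lambda}}{Z},\qquad
  Z=\sum_y P(y)\,N(y)^{1/\lambda}.
\end{equation}
It has the same support as $P$, and equals $P$ when $\lambda=1$. The tilt of a
product distribution is the product of the tilts, because $N$ and $Z$ factorize.
Since $N(y)$ cancels in $Q(y)\,Q(x|y)^{1/\lambda}$, we have
\begin{equation}\label{eqn:ratio}
  P(x,y)=Z\,Q(x,y)\,Q(x|y)^{\rho},\qquad\text{where }\rho\coloneqq\tfrac1\lambda-1>-1.
\end{equation}

\subsection{Guessing and counting}

For each $y$, let $G(\cdot|y)$ number the values of $x$ as $1,2,\dots$ in
nonincreasing order of $P(x|y)$, with any rule for ties. We abbreviate $G(X|Y)$
to $G$. This order is also nonincreasing for $Q(\cdot|y)$, for every tilt $Q$ of
$P$. Therefore, for all $t>0$,
\begin{equation}\label{eqn:count}
  G(x|y)\,Q(x|y)\le 1
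  \qquad\text{and}\qquad
  \bbE_Q\!\left[\frac{\indic\{G\le t\}}{Q(X|Y)}\right]\le t .
\end{equation}
The first inequality holds because each of the first $G(x|y)$ guesses has
conditional probability at least $Q(x|y)$. For the second, the expectation given
$Y=y$ counts values of $x$ with $G(x|y)\le t$, and there are at most $t$ of them.

\section{Tail exponents of guesswork}

The argument is contained in the following proposition. It says that the tilted
entropy locates the median of guesswork under the tilt, and that the divergence
then determines the smaller tail under the source. We suppress the dependence of
$P,Q,\rho,t,U$ and $D$ on $n$.

\begin{proposition}[Tails at the tilted median]\label{prop:median}
For each $n$, let $P$ be a joint distribution of $(\Xvec,\Yvec)$ and let $Q$ be
its $\lambda_n$-tilt, where $\lambda_n$ converges to a limit in $(0,\infty)$. Put
\[
  t=2^{H_Q(\Xvec|\Yvec)},\qquad U=t\,Q(\Xvec|\Yvec),\qquad D=D(Q\|P).
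\]
Suppose that, under $Q$, $(\log U)/\sqrt n$ converges in distribution to
$\mathcal N(0,\sigma^2)$ with $\sigma>0$. Then
\begin{equation}\label{eqn:median}
  Q\{G\gtrless t\}\to\tfrac12,
\end{equation}
and
\begin{equation}\label{eqn:tails}
  2^{-D-O(\sqrt n)}\le\min\big(P\{G<t\},\,P\{G>t\}\big)\le 2^{-D}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eqn:ratio}, $P/Q$ is a constant multiple of $U^\rho$. Since
$\bbE_Q\log U=0$ and $\bbE_Q\log(P/Q)=-D$, the constant is $2^{-D}$. So every
event $A$ satisfies
\begin{equation}\label{eqn:change}
  P\{A\}=2^{-D}\,\bbE_Q[U^\rho\,\indic_A].
\end{equation}
In terms of $U$, the counting bounds \eqref{eqn:count} give
\begin{equation}\label{eqn:U}
  U\le1\ \text{ on }\{G\ge t\},
  \qquad
  \bbE_Q\big[U^{-1}\indic\{G\le t\}\big]\le1 .
\end{equation}

\emph{Upper bound.} If $\rho\ge0$, then $U^\rho\le1$ on $\{G>t\}$, so
$P\{G>t\}\le2^{-D}$. If $-1<\rho<0$, then $u\mapsto u^{|\rho|}$ is concave, and
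Jensen's inequality gives
\[
  P\{G<t\}\le 2^{-D}\big(\bbE_Q[U^{-1}\indic\{G<t\}]\big)^{|\rho|}\le 2^{-D}.
\]

\emph{Median.} By \eqref{eqn:U} and Markov's inequality,
$Q\{G\le t,\ U\le 1/n\}\le 1/n$. Hence
\begin{equation}\label{eqn:sandwich}
  Q\{U>1\}\le Q\{G<t\}\le Q\{G\le t\}\le Q\{U>1/n\}+1/n .
\end{equation}
Both ends tend to $1/2$ by the normal limit, as $\log n=o(\sqrt n)$. This proves
\eqref{eqn:median}.

\emph{Lower bound.} The event $B=\{|\log U|\le2\sigma\sqrt n\}$ has limiting
$Q$-probability greater than $3/4$. If $A$ is either tail, \eqref{eqn:median}
therefore gives $Q\{A\cap B\}\ge1/4$ for large $n$. By \eqref{eqn:change},
\[
  P\{A\}\ge \tfrac14\,2^{-D-2|\rho|\sigma\sqrt n},
\]
and $\rho$ is bounded in $n$.
\end{proof}

From now on, the pairs $(X_i,Y_i)$ are i.i.d.\ with distribution $P_{XY}$ on
$\calX\times\calY$. As in~\cite{gmt}, $P_Y$ has full support and each
$P_{X|Y}(\cdot|y)$ has a unique maximizer. We write
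$m_y=|\supp P_{X|Y}(\cdot|y)|$ and denote the $\lambda$-tilt of $P_{XY}$ by
$Q_\lambda$. In the notation of~\cite{gmt}, this is
$Q_{Y,\lambda}P_{X|Y}^{(\lambda)}$.

\begin{theorem}[Exponents averaged over the side-information {\cite[Theorem~2]{gmt}}]
\label{thm:main}
Under these assumptions, let $0<h<\max_y\log m_y$. There is a $\lambda_h>0$ with
$H_{Q_{\lambda_h}}(X|Y)=h$, and for any such $\lambda_h$,
\[
  \lim_{n\to\infty}-\tfrac1n\log\Pr\{G(\Xvec|\Yvec)\gtrless2^{nh}\}
  =D(Q_{\lambda_h}\|P_{XY})\cdot\indic\{h\gtrless H(X|Y)\}.
\]
\end{theorem}

\begin{proof}
The entropy $H_{Q_\lambda}(X|Y)$ is continuous in $\lambda$. As
$\lambda\to\infty$, each $Q_\lambda(\cdot|y)$ tends to a point mass, so the
entropy tends to $0$. As $\lambda\to0$, each $Q_\lambda(\cdot|y)$ becomes uniform
on its support and $N(y)\to m_y$. The power $1/\lambda$ in \eqref{eqn:tilt} then
concentrates $Q_\lambda(y)$ on the letters with the largest $m_y$, so the entropy
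tends to $\max_y\log m_y$. Thus $\lambda_h$ exists.

For any fixed $\lambda>0$, the tilt of $P=P_{XY}^n$ is $Q=Q_\lambda^n$, under which
\[
  \log U=\sum_{i=1}^n\big(\log Q_\lambda(X_i|Y_i)+H_{Q_\lambda}(X|Y)\big)
\]
is a sum of centered i.i.d.\ terms. They are not constant, because some $y$ has
$m_y\ge2$ and $Q_\lambda(\cdot|y)$ has a unique maximizer. By the central limit
theorem, Proposition~\ref{prop:median} applies. We use it twice.

With $\lambda=1$, \eqref{eqn:median} reads $\Pr\{G\gtrless2^{nH(X|Y)}\}\to1/2$. So
whenever $h\gtrless H(X|Y)$ fails, the tail $\Pr\{G\gtrless2^{nh}\}$ is eventually
at least $1/3$, and its exponent is $0$.

With $\lambda=\lambda_h$, we have $t=2^{nh}$, and \eqref{eqn:tails} says that the
smaller of the two tails has exponent $D(Q_{\lambda_h}\|P_{XY})$. When
$h\gtrless H(X|Y)$ holds, the opposite tail is eventually at least $1/3$ by the
previous paragraph. Hence $\Pr\{G\gtrless2^{nh}\}$ is within a factor $3$ of the
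smaller tail, and has the same exponent.
\end{proof}

\begin{remark}
Taking $|\calY|=1$ gives the unconditional exponents of~\cite{beirami} and
\cite[Proposition~1]{gmt}. The uniqueness of the maximizers was used only to find
$\lambda_h$ and to ensure $\sigma>0$. The formula therefore also holds with ties,
provided that $\lambda_h$ exists and some $P_{X|Y}(\cdot|y)$ is not uniform on its
support.
\end{remark}

Conditioning on the side-information amounts to making $\Yvec$ deterministic in
Proposition~\ref{prop:median}. Let $V_{\lambda,y}=Q_\lambda(\cdot|y)$, so that
$V_{1,y}=P_{X|Y}(\cdot|y)$. For a distribution $R$ on $\calY$, put
\[
  f_R(\lambda)=\sum_yR(y)\,H(V_{\lambda,y}),\qquad
  d_R(\lambda)=\sum_yR(y)\,D(V_{\lambda,y}\|V_{1,y}).
\]

\begin{theorem}[Exponents for fixed side-information {\cite[Theorem~1]{gmt}}]
\label{thm:fixed}
Under the same assumptions on $P_{XY}$, let $\yvec^{(n)}\in\calY^n$ have empirical
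distribution $R_n\to R$, and let $0<h<\sum_yR(y)\log m_y$. There is a unique
$\lambda_*>0$ with $f_R(\lambda_*)=h$, and
\[
  \lim_{n\to\infty}-\tfrac1n\log
  \Pr\{G(\Xvec|\Yvec)\gtrless2^{nh}\mid\Yvec=\yvec^{(n)}\}
  =d_R(\lambda_*)\cdot\indic\{h\gtrless f_R(1)\}.
\]
\end{theorem}

\begin{proof}
Let $v_R(\lambda)=\sum_yR(y)\Var_{X\sim V_{\lambda,y}}\log V_{\lambda,y}(X)$. This
is positive, since some $y$ with $R(y)>0$ has $m_y\ge2$ and $V_{\lambda,y}$ has a
unique maximizer. Differentiation gives
$f_R'(\lambda)=-(\ln2)\,v_R(\lambda)/\lambda$. So $f_R$ decreases strictly from
$\sum_yR(y)\log m_y$ to $0$, which determines $\lambda_*$. As $f_{R_n}\to f_R$
pointwise, the intermediate value theorem gives $\lambda_n\to\lambda_*$ with
$f_{R_n}(\lambda_n)=h$ for large $n$.

Let $P$ be the law of $(\Xvec,\Yvec)$ given $\Yvec=\yvec^{(n)}$. Under its
$\lambda_n$-tilt, $\Yvec$ is still $\yvec^{(n)}$, and the $X_i$ are independent
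with laws $V_{\lambda_n,y_i^{(n)}}$. Thus $t=2^{nh}$ and
$D/n=d_{R_n}(\lambda_n)\to d_R(\lambda_*)$. Moreover, $\log U$ is a sum of
independent, centered, uniformly bounded terms, with
$\Var(\log U)/n=v_{R_n}(\lambda_n)\to v_R(\lambda_*)>0$. By the central limit
theorem and \eqref{eqn:tails}, the smaller tail has exponent $d_R(\lambda_*)$.

If $h=f_R(1)$, then $\lambda_*=1$ and $d_R(\lambda_*)=0$, so both exponents are
$0$. Otherwise, apply the proposition also with $\lambda_n=1$, for which the normal
limit holds in the same way. It gives $P\{G\gtrless2^{nf_{R_n}(1)}\}\to1/2$, where
$f_{R_n}(1)\to f_R(1)$. So the tail on the side of $h$ that contains $f_R(1)$ is
eventually at least $1/3$ and has exponent $0$. The other tail is then within a
factor $3$ of the smaller one, and has exponent $d_R(\lambda_*)$.
\end{proof}

\section{Application to password guessing}

Let $\Xvec$ be a password with i.i.d.\ letters and let $\Yvec$ be a memoryless
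leak, as in~\cite[Section~4]{gmt}. The Jensen step in
Proposition~\ref{prop:median} bounds an attacker's chance of success at every
length $n$ and for every budget of $k\ge1$ attempts. Indeed, for $\lambda>1$,
\eqref{eqn:ratio} and \eqref{eqn:count} give
\[
  \Pr\{G(\Xvec|\Yvec)\le k\}\le Z_\lambda^{\,n}\,k^{1-1/\lambda},
\]
where $Z_\lambda$ is the single-letter constant in \eqref{eqn:tilt}. Letting
$\lambda\to\infty$ recovers the familiar min-entropy bound $k\,p^n$, with
$p=\sum_y\max_xP_{XY}(x,y)$. In the example of~\cite{gmt}, the letters follow a
Zipf law with parameter $0.8$ on $100$ symbols, and each is revealed with
probability $1/2$, so $-\log p\approx0.833$. Their length $n=24$ keeps the success
probability below $10^{-6}$ for one attempt, and $n=28$ does so for ten.

\section{Conclusion}

For finite-alphabet i.i.d.\ pairs whose conditional distributions have unique
maximizers, both tail exponents of conditional guesswork follow from locating the
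median under one tilted distribution. The argument proves the formulas
of~\cite{gmt} over their whole stated range of $h$. It determines the smaller tail
probability within a factor $2^{O(\sqrt n)}$, which suffices for the exponents. We
have not pursued the finer bounds, matching up to polynomial factors, that are
mentioned in~\cite{gmt}.

\begin{thebibliography}{BCCDM19}

\bibitem[Ari73]{arimoto}
S.~Arimoto.
On the converse to the coding theorem for discrete memoryless channels.
\emph{IEEE Trans.\ Inf.\ Theory} 19(3):357--359, 1973.

\bibitem[Ari96]{arikan}
E.~Arikan.
An inequality on guessing and its application to sequential decoding.
\emph{IEEE Trans.\ Inf.\ Theory} 42(1):99--105, 1996.

\bibitem[BCCDM19]{beirami}
A.~Beirami, R.~Calderbank, M.~M.~Christiansen, K.~R.~Duffy and M.~M\'edard.
A characterization of guesswork on swiftly tilting curves.
\emph{IEEE Trans.\ Inf.\ Theory} 65(5), 2019. arXiv:1801.09021.

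\bibitem[Bil95]{bill}
P.~Billingsley.
\emph{Probability and Measure}. 3rd ed., Wiley, 1995.

\bibitem[CD13]{cd}
M.~M.~Christiansen and K.~R.~Duffy.
Guesswork, large deviations, and Shannon entropy.
\emph{IEEE Trans.\ Inf.\ Theory} 59(2):796--802, 2013.

\bibitem[CL71]{cl}
I.~Csisz\'ar and G.~Longo.
On the error exponent for source coding and for testing simple statistical hypotheses.
\emph{Studia Sci.\ Math.\ Hungar.} 6:181--191, 1971.

\bibitem[DJG26]{djg}
M.~Dabirnia, H.~Joudeh and A.~Guill\'en i F\`abregas.
Dual-domain expurgated error exponents for source coding with side information.
\emph{IEEE Trans.\ Inf.\ Theory} 72(5), 2026. arXiv:2508.03467.

\bibitem[DZ10]{dz}
A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}. 2nd ed., Springer, 2010.

\bibitem[Gal76]{gallager}
R.~G.~Gallager.
Source coding with side information and universal coding.
Technical report LIDS-P-937, MIT, 1976.

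\bibitem[GK21]{gk}
L.~Gavalakis and I.~Kontoyiannis.
Fundamental limits of lossless data compression with side information.
\emph{IEEE Trans.\ Inf.\ Theory} 67(5), 2021. arXiv:1912.05734.

\bibitem[GMT26]{gmt}
A.~Girish, A.~P.~Motter and E.~Telatar.
Tail exponents of conditional guesswork via the method of types.
arXiv:2608.17949, 2026.

\bibitem[Li19]{li}
J.~Li.
Large deviations for conditional guesswork.
arXiv:1809.10921, 2019.

\bibitem[Mas94]{massey}
J.~L.~Massey.
Guessing and entropy.
In \emph{Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory}, p.~204, 1994.

\end{thebibliography}

\end{document}
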